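# A Short Proof of the Memory-Regret Trade-Off for Streaming Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Ye and Zhang characterized, up to logarithmic factors, the regret of a $T$-round stochastic bandit whose $n$ arms are streamed $P$ times past a memory of $m<n$ arms. We give a short proof of both halves of this characterization. It also removes the logarithmic factors and the restrictions on $P$: for all $2\le m<n\le T$, the minimax regret is
$$\Theta\left(\Big(\frac{(n-m)^3}{n^2}\Big)^{1-\alpha}T^{\alpha}+\sqrt{nT}\right),\qquad \alpha=\frac{2^P}{2^{P+1}-1}.$$
One algorithm, built on gambler's ruin, covers every memory size. The lower bound is a pigeonhole argument followed by one change of measure. It holds if the order of a pass may depend on earlier play, and also for orders fixed in advance if the algorithm ignores the labels of the arms. We show that some such convention is needed: with fixed orders and visible labels, the lower bound is false for $m=n-1$.

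## 1 Introduction

In a stochastic multi-armed bandit (MAB), a player pulls one of $n$ arms in each of $T$ rounds and receives a random reward from that arm. The *regret* is the expected reward lost by not always pulling a best arm. When all arms are available at all times, the minimax regret is $\Theta(\sqrt{nT})$ [ACFS02, AB09].

In the streaming model, the arms go by in $P$ passes, and the player can pull only the at most $m$ arms it currently holds. For small memory, Wang [Wan23] determined the single-pass regret, and Agarwal, Khanna and Patil [AKP22] found the exponent of $T$ for every $P$. He, Ye and Zhang [HYZ24] then found the joint dependence on $n,m,P$ and $T$.

Their upper bound uses two algorithms, depending on whether $m\ge 8n/9$. One of them combines a multi-level best arm identification routine with an admission filter. Their lower bound is an induction over the passes, which maintains nested concentration events and pointwise likelihood ratio estimates. This paper gives a proof that needs none of these components. The only bandit results it quotes are the classical $O(\sqrt{nT})$ and $\Omega(\sqrt{nT})$ bounds.

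### 1.1 Main results

Logarithms are natural, and implied constants are absolute. Put $d=n-m$, $\kappa=d^3/n^2$, $\alpha=2^P/(2^{P+1}-1)$ and
$$\rho=\kappa^{1-\alpha}T^\alpha=(n-m)^{1+\frac{2^P-2}{2^{P+1}-1}}\;n^{\frac{2-2^{P+1}}{2^{P+1}-1}}\;T^{\frac{2^P}{2^{P+1}-1}}.$$

**Theorem 1.** For all $2\le m<n\le T$ and $P\ge1$, there is a $P$-pass algorithm with memory $m$ whose regret is $O(\rho+\sqrt{nT})$ on every instance.

**Theorem 2.** For all $2\le m<n\le T$ and $P\ge1$, every $P$-pass algorithm with memory $m$ has regret $\Omega(\rho+\sqrt{nT})$ on some instance with Bernoulli rewards. The algorithm may be randomized and may remember the entire history.

The table compares these bounds with the two main theorems of [HYZ24]. In it, $\mathrm{ilog}^{(m-1)}n\ge1$ is an iterated logarithm. The conditions of the first row imply $\sqrt{nT}\le\rho$ (Section 2.2), so the last row implies the other two.

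| | Bound | Conditions |
|---|---|---|
| [HYZ24] | $O\big(\rho\,(\mathrm{ilog}^{(m-1)}n)^{1-\alpha}\big)$ | $T\ge(n+1)^2$, $P\le\log\log T-\log(12\log\frac nd)$ |
| [HYZ24] | $\Omega\big(\rho/(\log 64nP)^{1-\alpha}\big)$ | $T\ge n^2$ large, $P\le\log\log T-\log(14\log 8d)$ |
| This paper | $\Theta(\rho+\sqrt{nT})$ | $T\ge n$ |

**The order of arrival.** The model of [HYZ24] lets the order change between passes, but does not say when it is chosen. In Theorems 1 and 2, the order of a pass is chosen when that pass starts. The hard instances of [HYZ24] have orders fixed in advance, and the proof there (Section 7.2) treats two different orders as indistinguishable. This is justified if the algorithm is *label-blind*, meaning that it sees each arrival as a new anonymous arm. Our argument covers that setting as well, and the algorithm of Theorem 1 is label-blind.

**Proposition 3.** Theorem 2 holds with all orders fixed in advance if (a) the algorithm is label-blind, or (b) $d^2\ge32n\log(2P)$.

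We do not prove the lower bound for fixed orders, visible labels and every $m$, because that statement is false even with the logarithmic loss of [HYZ24].

**Proposition 4.** Let $P=2$ and $m=n-1\ge2$, and let $T$ be sufficiently large in terms of $n$. There is an algorithm that compares labels, remembers $O(1)$ labels of absent arms, and has regret $O(n^{-4/7}\rho)$ whenever the orders are fixed in advance.

### 1.2 Overview of our algorithm and techniques

**Upper bound.** In each pass we store $m-2$ randomly chosen arrivals without testing them. The other $d+2$ arrivals challenge a *king*, using the two remaining slots. Each duel is a random walk between two barriers.

The challenger is rejected at the lower barrier. By Wald's identity, this limits the cost of a bad challenger, so no admission filter is needed. The challenger is crowned at the upper barrier, which grows logarithmically with the length of the current reign. One supermartingale shows that errors do not accumulate, so no hierarchy of levels is needed.

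**Lower bound.** We place one checkpoint in each pass, and order the stream so that at least $d/2$ arms are unavailable from each checkpoint to the next. We then cut time into $P+1$ blocks. Since there are only $P$ checkpoints, some block contains none. We bias an arm that is likely to be unavailable throughout that block.

**Comparison with earlier proofs.** We keep three ideas from [HYZ24]: measuring progress by the expected gap of the best stored arm, putting only about $d$ random arms at risk, and sending a discarded arm to the end of the next pass. Our routine Play is their FindBest (see also [BMS09]).

The king and challenger scheme is from [AW20]. The closest predecessor of our tournament is the algorithm of [JHTX21] (see also [FOP20]), where a challenger must win by a margin in a test whose length is logarithmic in the reign. We replace its doubling rounds and random margins by a sequential test in the style of Wald [Wal45], and we bound regret rather than sample size.

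The time grid and the pigeonhole step come from batched bandits [PRCS16, GHRZ19]. Chen, He and Zhang [CHZ25] summed Kullback–Leibler divergences over the arms to get tight bounds for the offline problem of retaining a good arm. Our change of measure follows that idea.

### 1.3 Related work

Regret with bounded arm memory was studied earlier in [LSPY18, MPK21]. Gap-dependent single-pass bounds appear in [YZZ25]. Li, Zhang, Wang and Li [LZWL23] give a two-slot algorithm with regret $O((PT)^\alpha n^{1-\alpha}\sqrt{\log T})$. They also state a lower bound of $\Omega((PT)^\alpha n^{1-\alpha})$ for $m=o(n/P)$. For unbounded $P$, the factor $P^\alpha$ in that lower bound conflicts with both [HYZ24] and Theorem 1, and we do not use it.

### 1.4 Organization of the paper

Section 2 fixes the model and a time grid used by both proofs. Sections 3 and 4 prove Theorems 1 and 2. The appendix proves Propositions 3 and 4, and is not needed for the theorems.

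## 2 Preliminaries

### 2.1 Multi-armed bandits in the streaming model

Arm $i\in[n]$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. Its *gap* is $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$. The regret of an algorithm, or of a part of it, is the expected sum of the gaps of the arms it pulls.

Each pass presents every arm once. Before each pull, the algorithm may drop arms and read further arms from the stream, provided it never holds more than $m$. It must pull an arm that it holds. An *instance* consists of the reward distributions and an ordering rule. The rule fixes the order of each pass, before its first arm is read, as a function of the history so far.

We use the following classical bounds for bandits without a memory constraint.

**Fact 5.**

1. For $K$ arms and horizon $L$, the algorithm MOSS has regret $O(\sqrt{KL})$. It stores only a count and an empirical mean for each arm [AB09].
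2. For $T\ge n\ge2$, every algorithm has regret $\Omega(\sqrt{nT})$ on some instance with $n$ Bernoulli arms ([ACFS02]; see [BC12, Section 3.3]).

The routine $\mathrm{Play}(S,L)$ runs MOSS on the arms $S$ for $L$ rounds and returns the arm pulled in a uniformly random round, selected in advance. Its regret $r$ and its output $a$ satisfy
$$r\le L\min_{i\in S}\Delta_i+O\big(\sqrt{|S|L}\big),\qquad \mathbb E\Delta_a=r/L.\tag{1}$$

### 2.2 The time grid

Since $\kappa\le n\le T$, the number $\theta=(T/\kappa)^{1/(2^{P+1}-1)}$ is at least $1$. Note that $\rho=\sqrt{\kappa\theta T}$. Define
$$t_p=T\,\theta^{\,1-2^{P+1-p}}\qquad(0\le p\le P+1).$$
Then $t_0=\kappa$, $t_{P+1}=T$ and $t_{p+1}^2/t_p=\theta T$. For $0\le p\le P$ we have
$$t_{p+1}\sqrt{\kappa/t_p}=\rho,\qquad t_{p+1}\ge\theta\,t_p.\tag{2}$$
In particular, $t_1=\rho$.

The conditions in the first row of the table give $T/\kappa\ge\sqrt T$ and $\log T\ge12\cdot2^P\log(n/d)$. Hence $\log\theta\ge2^{-P-2}\log T\ge3\log(n/d)$. This says that $\kappa\theta\ge n$, so $\rho\ge\sqrt{nT}$, as claimed in Section 1.1.

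## 3 Upper Bound Analysis

### 3.1 A tournament with two slots

Fix an integer $h\ge3$. A *tournament* starts with a king and receives a sequence of challengers. Each challenger fights one duel with the current king, and the winner is the king from then on.

Suppose king $a$ meets challenger $b$, and this is the $j$-th duel of its reign. Thus $j=1$ for the initial king and for a newly crowned king. Put $u=\lceil\log(j+1)\rceil$ and start a score at $0$. In each step, pull $b$ and $a$, obtaining rewards $X$ and $Y$. Add $1$ to the score with probability
$$\frac12+\frac{X-Y-3/h}{4},$$
and subtract $1$ otherwise. The king wins when the score reaches $-h$. The challenger wins when it reaches $uh$.

**Lemma 6.** Let $g=\mu_b-\mu_a$, let $w$ be the probability that the challenger wins, and let $\tau$ be the number of steps. Then

1. $(1-hg)\,w\le\frac1{j(j+1)}$;
2. $hg\,(1-w)\le3$;
3. $-g\,\mathbb E\tau\le2h$;
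4. $\mathbb E\tau\le4h^2+74h^2jw$.

*Proof.* The score $S_t$ is a $\pm1$ random walk with drift $\delta=(g-3/h)/2$. By the gambler's ruin formula, the probability that such a walk ever gets a distance $z$ from its start, against its drift, is $\big(\frac{1-|\delta|}{1+|\delta|}\big)^z\le e^{-2|\delta|z}$.

For part 1, we may assume $x=1-hg>0$. Then $w\le e^{-(x+2)u}\le e^{-x}(j+1)^{-2}$, and $xe^{-x}\le1$.

For part 2, we may assume $y=hg>3$. Then $1-w\le e^{3-y}$, and $ye^{3-y}\le3$.

Wald's identity gives $-\delta\,\mathbb E\tau=-\mathbb ES_\tau\le h$. This proves part 3, since $-g\le-2\delta$. It also proves part 4 when $\delta\le-\frac1{4h}$.

Suppose that $\delta>-\frac1{4h}$, and let $Z_t=e^{1+S_t/h}\ge1$. Each step multiplies $Z_t$ in conditional expectation by
$$\cosh\frac1h+\delta\sinh\frac1h\ \ge\ 1+\frac1{2h^2}-\frac1{4h}\cdot\frac{1.2}{h}\ =\ 1+\frac1{5h^2}.$$
So each step raises $Z_t$ by at least $1/(5h^2)$ in expectation. Optional stopping gives
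$$\frac{\mathbb E\tau}{5h^2}\le\mathbb EZ_\tau-Z_0=(1-w)+we^{u+1}-e\le2e^2jw,$$
and $10e^2<74$. ∎

**Lemma 7.** A tournament with initial king $a_1$ and a fixed sequence of $N$ challengers has regret $O(Nh^2\Delta_{a_1}+Nh)$. If some challenger is a best arm, the final king has expected gap at most $4/h$.

*Proof.* Let $a_i$ and $j_i$ be the king and the value of $j$ after $i-1$ duels. Put
$$\Phi_i=h\Delta_{a_i}+1/j_i.$$
Given the past, the expected change of $\Phi$ in one duel is
$$w\Big(1-hg-\frac1j\Big)-\frac{1-w}{j(j+1)}\ \le\ w(1-hg)-\frac1{j(j+1)}\ \le\ 0,$$
by Lemma 6(1). Thus $\Phi$ is a supermartingale, and
$$\mathbb E\Delta_{a_i}\le\Delta_{a_1}+1/h\qquad\text{for all }i.\tag{3}$$
If challenger $i$ is a best arm, then $g=\Delta_{a_i}$ in its duel, and Lemma 6(2) gives $\mathbb E\Phi_{i+1}\le3+1$. Hence $\mathbb E\Phi_{N+1}\le4$, which proves the second claim.

Each step of a duel costs $\Delta_a+\Delta_b=2\Delta_a-g$. Let $W_i$ indicate that challenger $i$ wins. By parts 3 and 4 of Lemma 6, the regret of the tournament is at most
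$$2Nh+2h^2\,\mathbb E\sum_{i=1}^N\Delta_{a_i}(4+74j_iW_i).$$
A king deposed in its $j$-th duel was the king in $j$ duels. Therefore $\sum_i\Delta_{a_i}j_iW_i\le\sum_i\Delta_{a_i}$ on every outcome, and (3) proves the first claim. ∎

### 3.2 The algorithm

Let $\ell_p=4^{p-P-1}t_p$ for $0\le p\le P+1$. For $p\in[P]$, set
$$h_p=\max\Big\{3,\Big\lceil\sqrt{\ell_p/d}\,\Big\rceil\Big\},\qquad L_p=dh_p^2,$$
and set $L_{P+1}=T$. Then $\ell_p\le L_p\le2\ell_p+9d$ for all $p\in[P+1]$.

> **Algorithm 1.** The first arm of the stream also serves as the initial king. For $p=1,\dots,P$:
>
> 1. Choose $m-2$ of the $n$ positions of pass $p$ uniformly at random.
> 2. Read the pass. Store the arms at the chosen positions. The other $d+2$ arms challenge the king in a new tournament with $h=h_p$.
> 3. Let $M_p$ consist of the stored arms and the final king. Make the output of $\mathrm{Play}(M_p,L_{p+1})$ the king, and drop all other arms.
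>
> Stop as soon as $T$ pulls have been made.

The algorithm holds at most $m-2$ stored arms, a king and a challenger. Two copies of one arm are treated as separate arms, so labels are never used.

Step 1 can be carried out online. When $x$ of the $y$ remaining positions are still to be chosen, choose the next one with probability $x/y$. Apart from the statistics of the arms it holds, the algorithm therefore keeps only $O(1)$ counters.

### 3.3 The analysis

*Proof of Theorem 1.* We analyze the run without the cutoff at time $T$. This run has at least $T$ pulls, and the extra pulls can only add regret.

Let $\gamma_p=\mathbb E\min_{i\in M_p}\Delta_i$ for $p\in[P]$, and let $\gamma_0=1$. Fix a best arm. In pass $p$ it is a challenger with probability $(d+2)/n\le3d/n$, and otherwise it is stored. Condition on the past, the order and the chosen positions, and apply Lemma 7. This gives
$$\gamma_p\le\frac{3d}{n}\cdot\frac4{h_p}=12\sqrt{\kappa/L_p}\le12\sqrt{\kappa/\ell_p}.\tag{4}$$
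The final bound also holds for $p=0$, because $\ell_0\le\kappa$.

By (1), the call to Play after pass $p$ has regret $r_p\le L_{p+1}\gamma_p+O(\sqrt{nL_{p+1}})$, and it returns a king with expected gap $r_p/L_{p+1}$. By Lemma 7, the next tournament then has regret $O(r_p+\sqrt{dL_{p+1}})$. The first tournament has regret $O(L_1)$. So the total regret is
$$O\bigg(\sum_{p=0}^P\Big(L_{p+1}\gamma_p+\sqrt{nL_{p+1}}\Big)\bigg).$$
From (2), (4) and $\gamma_p\le1$ we get
$$L_{p+1}\gamma_p\le24\,\ell_{p+1}\sqrt{\kappa/\ell_p}+9d=48\cdot2^{p-P}\rho+9d.$$
Also $\sqrt{nL_{p+1}}\le2^{p-P}\sqrt{2nT}+3n$. Summing over $p$, the regret is $O(\rho+\sqrt{nT}+nP)$.

This proves the theorem when $P\le P':=\lceil\sqrt{T/n}\rceil$. For larger $P$, run the algorithm with only $P'$ passes. Since $\kappa\le n$, the value of $\rho$ for $P'$ passes is at most $\sqrt{nT}\,(P')^{1/(2^{P'+1}-1)}\le2\sqrt{nT}$. The regret is then $O(\sqrt{nT})$. ∎

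## 4 Lower Bound Analysis

Fix an algorithm. By Fact 5(2), it suffices to prove a bound of $\Omega(\rho)$ when $\rho>4\sqrt{nT}$. In that case $\theta>16$ and $t_1=\rho>4n$.

### 4.1 The hard instances

All our instances share one ordering rule. Put $k=\lceil d/2\rceil$. *Checkpoint* $p\in[P]$ is the moment at which the first of the last $k$ arms of pass $p$ is read. Checkpoint $0$ is the start of the game, and checkpoint $P+1$ never occurs.

Pass $1$ has the order $1,\dots,n$, and $J_0$ is the set of its last $k$ arms. At checkpoint $p\ge1$, at most $m$ arms are held and $k-1$ arms remain in the pass. So at least $d-k+1\ge k$ arms are neither held nor still to come in this pass. Let $J_p$ consist of the $k$ smallest of them. If $p<P$, pass $p+1$ presents the arms outside $J_p$ and then the arms of $J_p$, each group in increasing order. By construction,
$$\text{no arm of }J_p\text{ can be pulled between checkpoints }p\text{ and }p+1.\tag{5}$$

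In the instance $H_0$, all arms are Bernoulli with mean $\frac12$. For $i\in[n]$, the instance $H_i$ raises the mean of arm $i$ to $\frac12+\varepsilon$, where $\varepsilon\in(0,\frac14]$ will be chosen later. Let $\mathbb P_0$ and $\mathbb P_i$ be the resulting laws on the finite set of histories of reads, drops, pulls and rewards.

### 4.2 A block without a checkpoint

Let $\pi_p=2^{p-P-1}$. Put $s_0=0$ and $s_p=\lfloor t_p/\pi_p^3\rfloor$ for $p\in[P+1]$, so that $s_{P+1}=T$. For $p\ge1$, the numbers $t_p/\pi_p^3$ exceed $4$. By (2), they grow by a factor of at least $\theta/8>2$ at each step. Hence
$$s_{p+1}-s_p\ge\frac{t_{p+1}}{4\pi_{p+1}^3}=\frac{t_{p+1}}{32\pi_p^3}\qquad(0\le p\le P).\tag{6}$$

Let $E_p$ be the event that checkpoint $p$ occurs before pull number $s_p+1$, and checkpoint $p+1$ does not occur before pull number $s_{p+1}$. One of $E_0,\dots,E_P$ always holds: take the largest $p$ that satisfies the first condition. Since $\sum_{p=0}^P\pi_p<1$, we can fix an index $p$ with
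$$\mathbb P_0(E_p)\ge\pi_p.$$

Let $A_i=E_p\cap\{i\in J_p\}$. On $A_i$, arm $i$ is not pulled in rounds $s_p+1,\dots,s_{p+1}$, by (5). So by (6), the regret $R_i$ on $H_i$ satisfies
$$R_i\ge\mathbb P_i(A_i)\cdot\varepsilon\cdot\frac{t_{p+1}}{32\pi_p^3}.\tag{7}$$

### 4.3 Change of measure

Call a pull *early* if it is one of the first $s_p$ pulls and checkpoint $p$ has not yet occurred. Let $N_i$ be the number of early pulls of arm $i$. Then $\sum_iN_i\le s_p$.

**Lemma 8.** For every $i\in[n]$, we have $\mathbb P_i(A_i)\ge\frac12\mathbb P_0(A_i)-4\varepsilon^2\,\mathbb E_0N_i$.

*Proof.* Let $\mathbb Q_i$ be the law of the history when early pulls of arm $i$ have mean $\frac12+\varepsilon$ and all other pulls have mean $\frac12$. The event $A_i$ is determined by the first $s_{p+1}$ rounds. On $A_i$, every pull of arm $i$ in those rounds is early, by (5). Hence $\mathbb P_i(A_i)=\mathbb Q_i(A_i)$.

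Whether a pull is early is known before its reward is drawn. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb Q_i)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0N_i\le4\varepsilon^2\,\mathbb E_0N_i.$$

This divergence is the sum over histories $\omega$ of $f(\mathbb P_0(\omega),\mathbb Q_i(\omega))$, where $f(x,y)=x\log(x/y)-x+y\ge0$. Moreover,
$$f(x,y)=f(x,2y)+x\log2-y\ge x/2-y.$$
Summing only over $\omega\in A_i$ gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb Q_i)\ge\frac12\mathbb P_0(A_i)-\mathbb Q_i(A_i)$. ∎

### 4.4 Regret lower bound

*Proof of Theorem 2.* If $p=0$, take $\varepsilon=\frac14$ and $i=n\in J_0$. There are no early pulls, so Lemma 8 gives $\mathbb P_n(A_n)\ge\pi_0/2$. By (7), $R_n\ge t_1/256=\rho/256$.

If $p\ge1$, take $\varepsilon=\frac14\pi_p^2\sqrt{k/t_p}$. This is at most $\frac14$ because $t_p\ge t_1>n$. On $E_p$, exactly $k$ of the events $A_i$ occur. Summing Lemma 8 over the arms gives
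$$\sum_{i=1}^n\mathbb P_i(A_i)\ge\frac{k\pi_p}2-4\varepsilon^2s_p\ge\frac{k\pi_p}4.$$
So some arm $i$ has $\mathbb P_i(A_i)\ge k\pi_p/(4n)$. By (7), $k\ge d/2$ and (2),
$$R_i\ \ge\ \frac{k\pi_p}{4n}\cdot\frac{\pi_p^2}4\sqrt{\frac k{t_p}}\cdot\frac{t_{p+1}}{32\pi_p^3}\ =\ \frac{t_{p+1}}{512}\sqrt{\frac{k^3}{n^2t_p}}\ \ge\ \frac{\rho}{512\sqrt8}.\qquad∎$$

## Appendix A: Orders Fixed in Advance

### A.1 Proof of Proposition 3

**(a)** A label-blind algorithm refers to an arm only by the stream position at which it was read, and each read occupies its own slot. Record histories in terms of these positions. Make three changes to Section 4.

- The laws $\mathbb P_0$ and $\mathbb Q_i$ use the order $1,\dots,n$ in every pass.
- Checkpoint $p\in[P]$ is the reading of the last arm of pass $p$. The set $J_p$ consists of the $k$ smallest arms not held at that moment, and $J_0=\{n\}$.
- Once $p$ is fixed, $H_i$ uses the same orders as $H_0$, except that arm $i$ moves to the end of pass $p+1$ if $p<P$.

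The first $p$ orders are common to all three laws, so $A_i$ is the same set of histories under each. On $A_i$, the laws $\mathbb P_i$ and $\mathbb Q_i$ agree until checkpoint $p$. From then through round $s_{p+1}$, every pull has mean $\frac12$ under both, because arm $i$ is unavailable in $H_i$. So (7) and Lemma 8 still hold, and Section 4.4 applies unchanged.

**(b)** Keep the checkpoints, the sets $J_p$ and the first pass of Section 4.1. Draw the orders of the other passes independently and uniformly in advance, and include them in the probability space. It suffices to bound the regret on average over these orders.

For $0<p<P$, let $K_p$ be the set of the last $k$ arms of pass $p+1$. It is independent of the play up to checkpoint $p$. Given that play, $|J_p\cap K_p|$ is hypergeometric with mean $k^2/n$.

A hypergeometric variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$ [JLR00, Theorem 2.10]. Here this is at most $1/(2P)$. For each $0<p<P$, remove from $E_p$ the outcomes with $|J_p\cap K_p|<k^2/(2n)$. The union of $E_0,\dots,E_P$ still has probability at least $\frac12$, so we can fix $p$ with $\mathbb P_0(E_p)\ge\pi_p/2$.

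If $p=0$, the argument of Section 4.4 loses only a factor of $2$. If $p=P$, we have $\sum_i\mathbb P_0(A_i)\ge k\pi_p/2$.

If $0<p<P$, condition $\mathbb P_0$, $\mathbb P_i$ and $\mathbb Q_i$ on $i\in K_p$ when treating arm $i$. If $i\in J_p$, this arm is again unavailable between checkpoints $p$ and $p+1$. So (7) and Lemma 8 hold for the conditioned laws. By independence, $\mathbb E_0N_i$ does not change, and
$$\sum_i\mathbb P_0(A_i\mid i\in K_p)=\frac nk\,\mathbb E_0\big[\mathbf 1_{E_p}|J_p\cap K_p|\big]\ge\frac{k\pi_p}4.$$

In both cases with $p\ge1$, halve the value of $\varepsilon$ used in Section 4.4. Lemma 8 gives $\sum_i\mathbb P_i(A_i)\ge k\pi_p/8-k\pi_p/16=k\pi_p/16$. The final bound therefore loses only a factor of $8$. ∎

### A.2 Proof of Proposition 4

With fixed orders, the arm dropped in pass 1 is rarely at the very end of pass 2. Whenever it arrives earlier, the algorithm can postpone its final decision.

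Define a routine $\mathrm{Prune}(L)$ on a full memory $M$ of $n-1$ distinct arms. Compute $a'=\mathrm{Play}(M,L)$ and choose a uniformly random pair $S\subseteq M$. Then compute $b=\mathrm{Play}(S\cup\{a'\},L)$ and drop an arm $z\in S\setminus\{b\}$.

By (1), this routine has regret $O(L\min_{i\in M}\Delta_i+\sqrt{nL})$. A fixed best arm lies in $S$ with probability at most $2/(n-1)$, and in that case $\mathbb E\Delta_b=O(L^{-1/2})$. Hence, conditionally on any past,
$$\mathbb E\min_{i\in[n]\setminus\{z\}}\Delta_i=O\Big(\frac1{n\sqrt L}\Big).\tag{8}$$

Put $r=n^{-4/7}\rho=n^{-10/7}T^{4/7}$. For this proof, let $L_1=\lceil r\rceil$, $L_2=\lceil nr^{3/2}\rceil$ and $L_3=\lceil T^{13/14}\rceil$. The algorithm marks each held arm once it has appeared in pass 2, and proceeds as follows.

1. Read $n-1$ arms and run $\mathrm{Prune}(L_1)$. Remember the label $x$ of the dropped arm, and read the last arm of pass 1.
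2. Compute $a=\mathrm{Play}([n]\setminus\{x\},L_2)$.
3. While $x$ is not held and some held arm $z\ne a$ is unmarked, drop $z$ and read on, discarding duplicates, until $x$ or $z$ arrives. After each iteration, exactly one arm is absent, and it is still to come.
4. Run $\mathrm{Prune}(L_3)$ if $x$ is held, and $\mathrm{Prune}(L_2)$ otherwise. Use the free slot to read on and keep the arm that was absent after step 3.
5. Run Play on the memory for the remaining rounds.

Let $B$ be the event that $x$ is not held after step 3. On $B$, all arms other than $a$ and $x$ have appeared, so $x$ is one of the last two arms of pass 2. That order is fixed, and $x$ belongs to a random pair. Hence $\Pr[B]\le4/(n-1)$.

We now bound the regret of each step. Here $O_n$ hides factors that depend only on $n$.

- Step 1 costs $O(r)$, and step 3 makes no pulls.
- Step 2, and step 4 on $B$, start from the memory $[n]\setminus\{x\}$. By (8), they cost $O\big(L_2/(n\sqrt{L_1})+\sqrt{nL_2}\big)=O(r)+O_n(\sqrt T)$.
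- Outside $B$, step 4 starts with both $a$ and $x$ in memory. By (1), $\mathbb E\min\{\Delta_a,\Delta_x\}=O(\sqrt{n/L_2})$. So this case costs $O\big(L_3\sqrt{n/L_2}+\sqrt{nL_3}\big)=O_n(\sqrt T)$.
- By (8), step 5 costs
$$O\Big(\Pr[B]\,\frac{T}{n\sqrt{L_2}}+\frac T{n\sqrt{L_3}}+\sqrt{nT}\Big)=O(r)+O_n(T^{15/28}).$$

Since $15/28<4/7$, the total regret is $O(r)$ once $T$ is large in terms of $n$. ∎
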